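# Root-n estimation of the projection pursuit direction for almost every rough regression function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the direction of the best single index approximation to a regression function on $\mathbb R^p$, $p\ge3$, without assuming that a single index model holds. Known root-$n$ results for this target require a differentiable link and a curvature condition on the population criterion. We show that almost every regression function needs neither. If the function has $\alpha>1/\sqrt8\approx0.354$ derivatives in $L^2$, then for almost every value of a $p$-dimensional trend the direction is unique and root-$n$ estimable. This covers discontinuous functions of bounded variation. The estimator either satisfies Fisher and Wilks expansions or converges faster than root-$n$. Below the threshold we obtain the rate exponent $4\alpha/(1+8\alpha-8\alpha^2)$, and a matching lower bound shows that the exponent and the threshold are exact. The estimator uses neither $\alpha$ nor the design density.

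*AMS Subject Classification:* Primary 62G20. Secondary 62G08, 62F12, 62C20.

## 1 The best direction of a rough regression function

Suppose that we observe independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$,
$$Y_i=g(X_i)+\varepsilon_i,\qquad i=1,\dots,n .$$
Projection pursuit (Friedman and Stuetzle, 1981) begins by looking for the ridge function closest to $g$. With $f_\theta(u)=\mathbb E[Y\mid\theta\cdot X=u]$, its direction is
$$\theta^*\in\operatorname*{argmax}_{|\theta|=1}S(\theta),\qquad S(\theta)=\mathbb E f_\theta(\theta\cdot X)^2. \tag{1.1}$$

If $g$ is itself a ridge function, this is the single index model, and root-$n$ estimation of $\theta^*$ is classical (Ichimura, 1993; Härdle, Hall and Ichimura, 1993). Projection pursuit is meant for functions that are not of this form. For those, Hall (1989) analyses kernel estimators of (1.1), and Ichimura and Lee (2010) derive the limit law of semiparametric least squares. Both work with smooth links and a nondegenerate optimum.

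Andresen (2014) gives a finite sample analysis of a sieve profile estimator, based on Andresen and Spokoiny (2014). Under model bias he needs more than $14/3$ derivatives of the link and obtains no limit law. He also assumes that the maximum in (1.1) is well separated and has a definite Hessian, and he leaves open which functions satisfy this.

We ask how much of this is needed for a typical $g$. We fix an arbitrary rough function, add a $p$-dimensional trend, and allow a small set of trends to be exceptional. This is the point of view of prevalence (Hunt, Sauer and Yorke, 1992) and of smoothed analysis (Spielman and Teng, 2004). It turns out that no identifiability condition is needed, and that the critical smoothness is $1/\sqrt8$ in every dimension $p\ge3$.

It is well known that random tilts regularize optimization problems. See Asplund (1973) for metric projections, Cox (2020) for uniqueness, and Suggala and Netrapalli (2020) for stability under Lipschitz perturbations. These results do not yield root-$n$ rates here. For $\alpha<1/2$ the criterion $S$ need not be Lipschitz, and it can have narrow peaks that no test detects. Our main tool, Theorem 4.4, bounds the set of tilts for which a given collection of peaks can move the maximizer. We combine it with the smoothing property of the Radon transform, which limits the total height of all peaks of a given width.

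## 2 Main results

### 2.1 Assumptions

Let $B$ be the closed unit ball and $\mathbb S$ the unit sphere of $\mathbb R^p$, with uniform probability measures $\lambda$ and $\sigma$. Throughout, $p\ge3$ and $d=p-1$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\lambda)$. Fix $L>0$ and $\alpha\in(0,1]$.

**(Cond$_X$)** $X$ has a density $\rho$ with respect to $\lambda$, which is positive and $C^\infty$ on $B$.

**(Cond$_\varepsilon$)** $\mathbb E[\varepsilon\mid X]=0$ and $\mathbb E[e^{|\varepsilon|/L}\mid X]\le2$.

**(Cond$_g$)** $\|g\|_\infty\le L$, and for every $k\ge1$ some polynomial $P$ of degree less than $k$ satisfies $\|g-P\|\le Lk^{-\alpha}$.

The data are generated with the regression function
$$g_v(x)=g(x)+\frac{v\cdot x}{\rho(x)},\qquad v\in B,$$
and $g,v,\rho$ are all unknown. Let $S_v$ be the corresponding criterion (1.1), and let $\Delta_v(\theta)$ be the distance from $\theta$ to its set of maximizers.

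**Remark 2.1.** For the uniform design, $v$ adds a linear trend. In general it shifts $\mathbb E[XY]$ by $v/(p+2)$. The functions $g_v$ again satisfy (Cond$_g$) with a larger $L$, so statements about almost every $v\in B$ extend to almost every $v\in\mathbb R^p$.

**Remark 2.2.** By Jackson's theorem, (Cond$_g$) holds for bounded functions in the Hölder, Sobolev or Besov $B^\alpha_{2,\infty}$ space of order $\alpha$. Bounded functions of bounded variation satisfy it with $\alpha=1/2$. Regression trees are an example.

### 2.2 The estimator and the objects it uses

Let $\omega$ be the law of $\theta\cdot X$ under $\lambda$, and let $R_\theta F(u)=\mathbb E_\lambda[F(X)\mid\theta\cdot X=u]$. With $G_v=g_v\rho$ and $w(\theta,u)=1/R_\theta\rho(u)$,
$$S_v(\theta)=\int(R_\theta G_v)^2\,w(\theta,\cdot)\,d\omega .$$

*Frequency blocks.* Let $\mathcal H_k$ be the space of polynomials of degree $k$ that are orthogonal in $L^2(\lambda)$ to all lower degrees, and let $\Pi_k$ be the projection onto it. Fix a smooth $\phi:[0,\infty)\to[0,1]$ with $\phi=1$ on $[0,1]$ and $\phi=0$ on $[2,\infty)$. Put $K_j=\sum_k\phi(2^{-j}k)\Pi_k$ and $K_{-1}=0$. These operators also act on finite signed measures. Define
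$$T_j(F,F';w)(\theta)=\int\big[R_\theta K_jF\;R_\theta K_jF'-R_\theta K_{j-1}F\;R_\theta K_{j-1}F'\big]\,w(\theta,\cdot)\,d\omega ,$$
so that $S_v=\sum_{j\ge0}T_j(G_v,G_v;w)$.

*Cells.* Divide the facets of $[-1,1]^p$ into closed dyadic cubes of side $r=r_j=2^{-j}$ and project them radially onto $\mathbb S$. This gives the family $\mathcal D_j$ of cells of level $j$ and side $r$. For a cell $Q$ with centre $\theta_Q$, put $Q^*=\{\theta\in\mathbb S:|\theta-\theta_Q|\le4\sqrt p\,r\}$. These caps have bounded overlap at each level, and $Q'\subset Q$ implies $Q'^*\subset Q^*$.

Let $\partial^\iota$ denote a product of $|\iota|$ rotation fields $\theta_a\partial_b-\theta_b\partial_a$. For a function $H$ with values in a Hilbert space set
$$\|H\|_Q^2=\sum_{|\iota|\le p+2}\frac{r^{2|\iota|}}{\sigma(Q^*)}\int_{Q^*}|\partial^\iota H|^2\,d\sigma .$$
By Sobolev's embedding this norm controls $r^i\sup_{Q^*}|\nabla^iH|$ for $i\le2$, and it is submultiplicative up to a constant. At each level fix a partition of unity $(\chi_Q)$, where $\chi_Q$ is supported in $Q^*$, is $C/r$-Lipschitz, and satisfies $\chi_{-Q}(\theta)=\chi_Q(-\theta)$.

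*Low frequencies.* Let $m=2^J$ be the largest power of two not exceeding $n^\gamma$, where $\gamma>0$ is a small constant depending only on $p$. Put
$$\hat G=\frac1n\sum_iY_i\delta_{X_i},\qquad \hat w(\theta,\cdot)=1\Big/R_\theta K_J\Big(\frac1n\sum_i\delta_{X_i}\Big).$$

*High frequencies.* Let $\tilde w$ be $\hat w$ computed from the first half of the sample. Split the second half into $2\Lambda$ groups of equal size, where $\Lambda=\lceil8p\log n\rceil$, and let $\hat G_1,\dots,\hat G_{2\Lambda}$ be their versions of $\hat G$. For $J<j\le J'=\lceil2\log_2n\rceil$ and $Q\in\mathcal D_j$, consider the $\Lambda$ functions $T_j(\hat G_{2i-1},\hat G_{2i};\tilde w)$. For each of them take the smallest $\|\cdot\|_Q$-ball around it that contains more than half of them. Let $\hat T_Q$ be the first one whose ball has minimal radius. This is the median of means in a metric space (Hsu and Sabato, 2016).

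With $\tau_j=2^{j/2}(\log n)^2/n$ define
$$\hat S(\theta)=\int(R_\theta K_J\hat G)^2\,\hat w\,d\omega+\sum_{J<j\le J'}\sum_{Q\in\mathcal D_j}\chi_Q(\theta)\,\hat T_Q(\theta)\,1\{\|\hat T_Q\|_Q>\tau_j\}. \tag{2.1}$$
This function is even, and the estimator $\hat\theta$ is any maximizer. If (2.1) is not defined, $\hat\theta$ is arbitrary.

**Remark 2.3.** The first term of (2.1) is a smoothed sieve profile criterion. The second adds the high frequencies, but only in directions where they are visible. For thresholding in the estimation of a single quadratic functional, see Cai and Low (2005).

### 2.3 Properties of the estimator

Put
$$\alpha_*=\frac1{\sqrt8},\qquad \nu(\alpha)=\frac{4\alpha}{1+8\alpha-8\alpha^2},\qquad\text{so that }\nu(\alpha_*)=\frac12 .$$

**Theorem 2.1.** *Assume the conditions of Section 2.1. For every $\delta>0$ there is a set $\mathcal V\subset B$, not depending on $n$, with $\lambda(\mathcal V)\ge1-\delta$ and the following property. For $v\in\mathcal V$ the maximizer of $S_v$ is unique up to sign, and for all $n\ge3$ and $1\le\ell\le\log n$, with probability at least $1-Ce^{-\ell}$,*
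$$\Delta_v(\hat\theta)\le C_\delta\begin{cases}\sqrt{\ell/n},&\alpha>\alpha_*,\\ n^{-\nu(\alpha)}(\log n)^{C},&\alpha\le\alpha_*.\end{cases}$$
*Here $C$ depends only on $p,\alpha,L,\rho$, and $C_\delta$ also depends on $\delta$.*

**Theorem 2.2.** *Assume in addition that $\alpha>\alpha_*$. For almost every $v$, the criterion $S_v$ has exactly two maximizers $\pm\theta^*$, and $S_v(\theta^*)-S_v(\theta)\ge c_v\Delta_v(\theta)^2$ on $\mathbb S$ for some $c_v>0$. Choose the sign of $\hat\theta$ so that $\hat\theta\cdot\theta^*\ge0$. Then one of the following holds.*

*(a) In tangent coordinates $y$ at $\theta^*$, we have $S_v(\theta)=S_v(\theta^*)-y^\top Hy+o(|y|^2)$ with $H$ positive definite. The map $\theta\mapsto f_\theta(\theta\cdot X)$ has an $L^2$ derivative $\dot f(X)$ at $\theta^*$. The score*
$$\xi_n=\frac1{\sqrt n}\sum_i\big(Y_i-f_{\theta^*}(\theta^*\cdot X_i)\big)\dot f(X_i)$$
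*has centred, square integrable summands, and*
$$\sqrt n(\hat\theta-\theta^*)=H^{-1}\xi_n+o_P(1),\qquad n\big(\hat S(\hat\theta)-\hat S(\theta^*)\big)=\xi_n^\top H^{-1}\xi_n+o_P(1).$$

*(b) $\sqrt n(\hat\theta-\theta^*)\to0$ in probability.*

*If $\alpha>1/2$, then (a) holds for almost every $v$.*

**Remark 2.4.** The differentiability and the curvature in (a) are conclusions, although $g$ has less than one derivative. In particular, $\sqrt n(\hat\theta-\theta^*)$ is asymptotically normal with the usual sandwich covariance.

### 2.4 Sharpness of the threshold

**Theorem 2.3.** *Let $\rho=1$, $\alpha<\alpha_*$ and $\epsilon>0$. There is $c>0$ such that, for all large $n$ and every estimator $\tilde\theta$, some $g$ satisfying (Cond$_g$) has*
$$\int_B\mathbb P_{g_v}\big(\Delta_v(\tilde\theta)\ge n^{-\nu(\alpha)-\epsilon}\big)\,d\lambda(v)\ge c ,$$
*with errors that satisfy (Cond$_\varepsilon$). This holds even if $\tilde\theta$ is allowed to use $v$.*

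Since $\nu(\alpha)<1/2$ for $\alpha<\alpha_*$, neither the threshold nor the exponent in Theorem 2.1 can be improved.

**Remark 2.5.** The construction explains the threshold. Smoothness $\alpha<1/2$ allows $S$ to have a row of $N=s^{2\alpha-1}$ cusps at spacing $s$. For every small trend, the two best cusps then differ in height by $O(s/N)$. Adding ridge functions of energy $s/N$ to half of the cusps costs energy $s$, so these can sit at frequency $k_0=s^{-1/(2\alpha)}$. They are invisible when $s/N\ll\sqrt{k_0}/n$. At $s=n^{-1/2}$ this reads $8\alpha^2<1$. For a single quadratic functional the threshold is $1/4$ (Bickel and Ritov, 1988).

**Remark 2.6.** Our design is smoother than the Lipschitz design of Andresen (2014). A given function, such as an exact ridge function, may lie in the exceptional set. We treat the first projection pursuit direction for fixed $p$, and we do not address computation.

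## 3 Ridge polynomials and local energies

From now on $\lesssim$ hides constants depending on $p,\alpha,L,\rho$. For a cell of level $j$ we write $r=2^{-j}$.

### 3.1 The basis

Let $e_k$ be the orthonormal polynomials of $\omega$. They are the normalized Gegenbauer polynomials $C_k^{(p/2)}$. Put $P_k=e_k/e_k(1)$ and $N_k=\dim\mathcal H_k=\binom{k+d}{d}$. Then
$$R_\theta F=\sum_ka_k(\theta)e_k,\qquad a_k(\theta)=\langle F,e_k(\theta\,\cdot)\rangle .$$
We use the following known facts.

**(F1)** (Petrushev, 1998.) We have $e_k(\theta\,\cdot)\in\mathcal H_k$ and $\langle e_k(\theta\,\cdot),e_k(\theta'\cdot)\rangle=P_k(\theta\cdot\theta')$. The kernel $N_kP_k(\theta\cdot\theta')$ gives the orthogonal projection $\pi_k$ of $L^2(\sigma)$ onto the homogeneous polynomials of degree $k$. Moreover,
$$\int a_k^2\,d\sigma=\|\Pi_kF\|^2/N_k. \tag{3.1}$$

**(F2)** (Szegő, 1975, Chapter 7.) We have $|e_k(u)|\lesssim(1-u^2)^{-p/4}$ and $e_k(1)\asymp(k+1)^{p/2}$.

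**(F3)** (Petrushev and Xu, 2008.) The operators $K_j$ are uniformly bounded on $L^\infty(B)$.

**(F4)** (Bernstein, Markov and Nikolskii inequalities; see Dai and Xu, 2013.) On polynomials of degree at most $k$, on $B$ or on $\mathbb S$, a rotation field has norm at most $k$ in $L^2$ and in $L^\infty$. Every fixed $C^N$ norm of such a polynomial is at most a power of $k+1$ times its $L^2$ norm, up to a constant.

Rotating $\theta$ amounts to rotating $x$, and $\mathcal H_k$ is rotation invariant. Hence
$$\partial^\iota_\theta e_k(\theta\,\cdot)\in\mathcal H_k,\qquad\|\partial_\theta^\iota e_k(\theta\,\cdot)\|\le k^{|\iota|}. \tag{3.2}$$
The norms $\|\Pi_k\rho\|$ decay faster than any power of $k$. So $w$ is smooth on $\mathbb S\times[-1,1]$, and $R_\theta K_J\rho-R_\theta\rho=O(1/n)$ in every $C^N$ norm.

### 3.2 Local energies

Let $a_k$ be the coefficients of $G=g\rho$, and let $I_j=\{k:2^{j-2}<k<2^{j+1}\}$. For $Q\in\mathcal D_j$ put
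$$b_Q=\|(a_k)_{k\in I_j}\|_Q^2+r^{p+1},\qquad\mu(Q)=\sum_{i\ge j}\ \sum_{Q'\in\mathcal D_i:\ Q'^*\cap Q^*\ne\emptyset}b_{Q'} .$$
These numbers do not depend on $v$.

**Lemma 3.1.** *For $v\in B$ and $Q\in\mathcal D_j$ we have $\|T_j(G_v,G_v;w)\|_Q\lesssim b_Q$. Moreover,*
$$\sum_{Q\in\mathcal D_j}b_Q\le\sum_{Q\in\mathcal D_j}\mu(Q)\lesssim r^{2\alpha}. \tag{3.3}$$

The point of (3.3) is that it bounds the *sum* over all cells. This is where the factor $1/N_k$ in (3.1) is used. The lemma also shows that $S_v$ is continuous.

### 3.3 The error of the estimated criterion

Write $\mathbb P_n$ for the empirical measure. Put $f_\theta^J(x)=w(\theta,\theta\cdot x)\,R_\theta K_JG_v(\theta\cdot x)$ and
$$\mathcal L_n(\theta)=(\mathbb P_n-\mathbb P)\big[2Y\,K_Jf^J_\theta(X)-K_J\big((f^J_\theta)^2\big)(X)\big].$$

**Lemma 3.2.** *Let $v\in B$, let $n$ be large and let $1\le\ell\le\log n$. With probability at least $1-Ce^{-\ell}$ we have $\hat S-S_v=\sum_j\sum_{Q\in\mathcal D_j}\chi_QE_Q$, where*
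$$\|E_Q\|_Q\lesssim\bar e_Q:=\begin{cases}\sqrt{(j+1)\ell\, b_Q/n},&j\le J,\\ \sqrt{b_Q\log n/n}+\min(b_Q,\tau_j),&J<j\le J',\\ b_Q,&j>J'.\end{cases}$$
*On the same event, the sum over $j\le J$ differs from $\mathcal L_n$ by $o(n^{-1/2})$ in $C^1(\mathbb S)$, and $\|\mathcal L_n\|_{C^2}=o(1)$.*

Both lemmas are proved in Section 6.

## 4 Stability of maximizers under a trend

This section is deterministic. Let $S$ be the criterion for $v=0$. Since $G_v=G+v\cdot x$ and $R_\theta(v\cdot x)(u)=(v\cdot\theta)u$,
$$S_v(\theta)=S(\theta)+2\beta_1(\theta)\,v\cdot\theta+\beta_2(\theta)(v\cdot\theta)^2 .$$
Here $\beta_1(\theta)=\int G(x)(\theta\cdot x)w(\theta,\theta\cdot x)\,d\lambda$ and $\beta_2(\theta)=\int u^2w(\theta,u)\,d\omega\asymp1$ are smooth. Put
$$\kappa(v,\theta)=2\beta_1(\theta)+2\beta_2(\theta)\,v\cdot\theta,\qquad V(v)=\max_\theta S_v(\theta),\qquad\Gamma_v(\theta)=V(v)-S_v(\theta).$$
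The function $S_v(\theta)$ is convex in $v$, with gradient $\kappa(v,\theta)\theta$. So $V$ is convex on $\mathbb R^p$, and
$$V(v')\ge V(v)-\Gamma_v(\theta)+\kappa(v,\theta)\,\theta\cdot(v'-v)\qquad\text{for all }v'. \tag{4.1}$$

### 4.1 Nondegenerate trends

For $0<\eta<1$, let $\mathcal V_\eta$ consist of those $v\in B$ at which $V$ is differentiable and for which $\Gamma_v(\theta)\le\eta$ implies $|\kappa(v,\theta)|\ge\eta$.

**Lemma 4.1.** *We have $\lambda(B\setminus\mathcal V_\eta)\lesssim\sqrt\eta$. For $v\in\mathcal V_\eta$ the maximizer is unique up to sign.*

*Proof.* Write $S_v=S^\circ+\kappa^2/(4\beta_2)$, where $S^\circ$ does not depend on $v$. Call $v$ degenerate if some $\theta$ has $\Gamma_v(\theta)\le\eta$ and $|\kappa(v,\theta)|<\eta$. Then
$$\max S^\circ\le V(v)\le S^\circ(\theta)+C\eta\le\max S^\circ+C\eta .$$
Fix one such pair $(v,\theta)$. Every degenerate $v'$ satisfies $\kappa(v',\theta)^2\lesssim V(v')-S^\circ(\theta)\lesssim\eta$, so it lies in a fixed slab of width $C\sqrt\eta$. Also, $V$ is differentiable almost everywhere. Finally, for $v\in\mathcal V_\eta$, (4.1) shows that every maximizer satisfies $\kappa(v,\theta)\theta=\nabla V(v)\ne0$. ∎

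In the rest of Sections 4 and 5, constants may depend on $\eta$.

### 4.2 One cell

For $Q\in\mathcal D_j$ with ancestors $Q_0\supset\dots\supset Q_j=Q$, and for $c\ge0$, define
$$\operatorname{wd}(Q,c)=\min\Big\{1,\ r+\frac cr+r\sum_{i\le j}\frac{\mu(Q_i)}{r_i^2}\Big\}.$$

**Lemma 4.2.** *Let $Z$ be the set of $v\in\mathcal V_\eta$ for which $Q$ contains a point with $\Gamma_v\le\min(\eta,c)$. Every hyperplane orthogonal to $\theta_Q$ meets $Z$ in a set of diameter $\lesssim\operatorname{wd}(Q,c)$.*

*Proof.* We may assume that $r$ is small compared with $\eta$. Use the projection $y$ of $\theta$ onto $\theta_Q^\perp$ as a coordinate on $Q^*$. Apply Taylor's formula to the blocks of $S$ of level $i<j$, and the supremum bound to the others. By Lemma 3.1, $S$ is within $Cr^2\sum_{i\le j}\mu(Q_i)/r_i^2$ of an affine function of $y$ on $Q^*$.

The function $S_v-S$ is within $Cr^2$ of its linearization at $\theta_Q$. The resulting affine approximation of $S_v$ has slope
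$$\kappa(v,\theta_Q)\,v^\perp+A(v\cdot\theta_Q),$$
where $v^\perp$ is the projection of $v$ onto $\theta_Q^\perp$ and $A$ is some function of one variable.

Let $v\in Z$. From the near-maximizer in $Q$, move a distance $r$ along this slope. This increases $S_v$ by at most $c$, so the slope has norm $\lesssim r+c/r+r\sum_i\mu(Q_i)/r_i^2$. Finally, $|\kappa(v,\theta_Q)|\ge\eta/2$, and this factor depends only on $v\cdot\theta_Q$. ∎

For $v\in\mathcal V_\eta$ and $\theta\in\mathbb S$, write $\theta^*$ for a maximizer nearest to $\theta$, and put $\Delta=|\theta-\theta^*|$. For $E\subset\mathbb S$, let $\mathcal B(E;s,t,c)$ be the set of $v\in\mathcal V_\eta$ for which some $\theta$ with $\Delta>0$ satisfies both of the following:

- $\Gamma_v(\theta)\le\min\{\eta,\ t\Delta\min(1,\Delta/s)\}$;
- either $\theta^*\in E$, or $\theta\in E$ and $\Gamma_v(\theta)\le c$.

These are the trends for which a perturbation located in $E$ may move the maximizer. The set increases with $E$, $t$ and $c$.

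The next lemma is a localized, maximal form of the monotonicity argument of Suggala and Netrapalli (2020).

**Lemma 4.3.** *For $Q\in\mathcal D_j$ and $s\le r$,*
$$\lambda\big(\mathcal B(Q;s,t,c)\big)\lesssim t\,(j+1)\,\frac rs\,\operatorname{wd}(Q,c).$$

*Proof.* Take $v,\theta$ as in the definition, and put $z=\kappa(v,\theta)\theta$ and $z^*=\kappa(v,\theta^*)\theta^*=\nabla V(v)$. We have $|z-z^*|\lesssim\Delta$. The component of $z-z^*$ orthogonal to $\theta$ has length at least $\eta\Delta/\sqrt2$, and so does the component orthogonal to $\theta^*$.

Suppose first that $r$ is small compared with $\eta$, and fix an orthonormal basis of $\theta_Q^\perp$. One of $\theta,\theta^*$ lies in $Q$, so some basis vector $e$ has
$$D:=|e\cdot(z-z^*)|\gtrsim\Delta .$$
Let $R$ be the smallest of $r,2r,4r,\dots$ with $R\ge\Delta$. Since $e\perp\theta_Q$, both $e\cdot z$ and $e\cdot z^*$ lie in $[-CR,CR]$.

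Let $U(y)=V(v+ye)$, and let $u_R$ be its right derivative truncated to $[-CR,CR]$. Then $du_R$ is a positive measure of mass at most $2CR$, determined by the line $v+\mathbb Re$. Put $y_0=2\Gamma_v(\theta)/D>0$. If $e\cdot z>e\cdot z^*$, then (4.1) gives
$$U'(y_0)\ge\frac{U(y_0)-U(0)}{y_0}\ge e\cdot z-\frac D2=U'(0)+\frac D2 .$$
The opposite case is symmetric. In both cases $u_R(y_0)-u_R(-y_0)\ge D/2$. So the Hardy–Littlewood maximal function of $du_R$ at $v$ is at least
$$\frac{D^2}{8\Gamma_v(\theta)}\gtrsim\frac{\max(\Delta,s)}t\ge\frac{Rs}{2rt}.$$
By the weak type $(1,1)$ inequality, this happens on a subset of the line of length $\lesssim tr/s$. There are $O(j+1)$ pairs $(e,R)$.

By Lemma 4.2, the lines in direction $e$ that meet $Z$ form a set of measure $\lesssim\operatorname{wd}(Q,c)^{d-1}\le\operatorname{wd}(Q,c)$. Here we use $p\ge3$. Fubini's theorem gives the claim.

If $r$ is not small, then $r\asymp\operatorname{wd}(Q,c)\asymp1$, and the same proof works with any orthonormal basis of $\mathbb R^p$. ∎

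### 4.3 Many cells

**Theorem 4.4.** *Let $\alpha\le1/2$ and $1\le q\le q_\alpha:=1+1/(2\alpha)$. If $E$ is a union of $N$ cells of side $s=2^{-k}$, then*
$$\lambda\big(\mathcal B(E;s,t,c)\big)\lesssim t\,(k+1)^3\min\Big\{N,\ N^{1/q}s^{-(1-2\alpha)(1-1/q)}+\frac{Nc}s\Big\}.$$

*Proof.* The bound with $N$ follows from Lemma 4.3. For the other bound we use a Calderón–Zygmund stopping rule.

Fix $W\in[s,1]$, and call a cell $Q$ of side $r$ *heavy* if $\mu(Q)>r^2/W$. Replace each cell of $E$ by its largest heavy ancestor, if it has one; a cell counts as its own ancestor. This gives a cover of $E$ by at most $N$ cells, with
$$\operatorname{wd}(Q,c)\lesssim\begin{cases}(k+1)s/W+c/s,&\text{for cells without a heavy ancestor},\\ (k+1)\min\{1,\mu(Q)/r\}+c/r,&\text{for the selected heavy cells.}\end{cases} \tag{4.2}$$

At each level,
$$\sum_{Q\text{ heavy}}\min\{r,\mu(Q)\}\lesssim W^{2\alpha}.$$
For $r\le W$ this is (3.3). For $r>W$ use $r<W\mu(Q)/r$, which bounds the sum by $CWr^{2\alpha-1}\le CW^{2\alpha}$. Summing Lemma 4.3 over the cover therefore gives
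$$\lambda(\mathcal B)\lesssim t(k+1)^3\Big(\frac{W^{2\alpha}}s+\frac{Ns}W+\frac{Nc}s\Big).$$

Take $W=(Ns^2)^{1/(1+2\alpha)}$. The first two terms then both equal $N^{1/q_\alpha}s^{-(1-2\alpha)(1-1/q_\alpha)}$. If this $W$ is less than $s$, their common value exceeds $N$, and the first bound applies. If $W>1$, it exceeds $1/s$, and we apply Lemma 4.3 to the cells of level zero.

This proves the case $q=q_\alpha$. The other cases follow by taking geometric means with $N$. ∎

## 5 Application of the stability theory

### 5.1 Proof of Theorem 2.1

We may assume that $\alpha\le1/2$ and, after enlarging $C_\delta$, that $n$ is large. Fix $\eta$ with $\lambda(B\setminus\mathcal V_\eta)\le\delta/3$. Let $v\in\mathcal V_\eta$, work on the event of Lemma 3.2, and put $\Delta=\Delta_v(\hat\theta)$.

*Step 1: a responsible cell.* By (3.3), $\sup|\hat S-S_v|=o(1)$, so $\Gamma_v(\hat\theta)\le\eta$. Since $\hat\theta$ maximizes $\hat S$,
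$$\Gamma_v(\hat\theta)\le(\hat S-S_v)(\hat\theta)-(\hat S-S_v)(\theta^*)\lesssim\sum_j\min(1,\Delta/r_j)\max\bar e_Q ,$$
where the maximum runs over the $Q\in\mathcal D_j$ for which $Q^*$ contains $\hat\theta$ or $\theta^*$. As $\sum_j(j+1)^{-2}<\infty$, one such cell satisfies
$$\Gamma_v(\hat\theta)\le c\,\min(1,\Delta/r),\qquad c=C(j+1)^2\,\bar e_Q. \tag{5.1}$$
Call it the responsible cell.

Group the cells of level $j$ into classes $b/2<b_Q\le b$ with $b$ a power of two, and replace $b_Q$ by $b$ in $c$. There are $O(j+1)$ classes, because $r^{p+1}\le b_Q\lesssim1$. For a class and a dyadic $s\ge r$, let $E$ be the union of the cells of side $s$ that meet one of its caps $Q^*$. By (3.3), their number satisfies $N\lesssim r^{2\alpha}/b$.

Let $h>0$, and let $s=r$ or, for dyadic $h$, $s=\max(r,h)$. If the responsible cell belongs to the class and $\Delta>h$, then (5.1) gives
$$v\in\mathcal B(E;s,c/h,c). \tag{5.2}$$
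The sets in (5.2) are not random. We now bound their measures and remove them.

*Step 2: levels $j\le J$ when $\alpha>\alpha_*$.* Take $s=r$ and $h=C_1r^{1/10}\sqrt{\ell/n}$. For large $n$ we have $c\le m^{-p}\le r^p$. So the set (5.2) is contained in
$$\mathcal B\big(E;\ r,\ CC_1^{-1}(j+1)^3\sqrt b\,r^{-1/10},\ r^p\big),$$
which depends on neither $n$ nor $\ell$. Apply Theorem 4.4 with $q=2$, noting that $Nr^{p-1}\lesssim1$ and $\sqrt b\lesssim r^\alpha$. The measure is $\lesssim C_1^{-1}(j+1)^6r^{2\alpha-1/2-1/10}$. Since $2\alpha>0.7$, the sum over all classes and levels is at most $\delta/3$ for large $C_1$.

*Step 3: the remaining levels.* These are the levels $j>J$ if $\alpha>\alpha_*$, and all levels otherwise. Take a dyadic $h$, put $s=\max(r,h)$, and bound $\ell$ by $\log n$. Write $\lessapprox$ for inequalities up to a fixed power of $\log n$. Replacing a sum by twice its larger term leaves three cases.

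(i) Suppose $j\le J'$ and $c\lessapprox\sqrt{b/n}$. Then $Nc^2\lessapprox s^{2\alpha}/n$. Theorem 4.4 with $q=2$, together with $h\le s\le s^{2\alpha}$, gives
$$\lambda(\mathcal B)\lessapprox\Theta^{1/2}+\Theta,\qquad\Theta=\frac{s^{4\alpha-1}}{nh^2}.$$

(ii) Suppose $j\le J'$ and $c\lessapprox\min(b,\tau_j)$. Then $Nc\lessapprox r^{2\alpha}$ and $c\lessapprox r^{-1/2}/n$, so
$$cN^{1/q_\alpha}=\big(c\,(Nc)^{2\alpha}\big)^{1/(1+2\alpha)}\lessapprox\big(r^{4\alpha^2-1/2}/n\big)^{1/(1+2\alpha)}.$$
Theorem 4.4 with $q=q_\alpha$, together with $s\ge h$ and $2\alpha\ge4\alpha^2$, gives
$$\lambda(\mathcal B)\lessapprox\min\Big\{\frac{r^{2\alpha}}h,\ \Xi^{1/(1+2\alpha)}+\Xi\Big\},\qquad\Xi=\frac{r^{4\alpha^2-1/2}}{nh^2}.$$

(iii) Suppose $j>J'$. The bound with $N$ shows that all these sets together have measure $\lessapprox n^{-4\alpha}/h$.

Let $\alpha>\alpha_*$, and take $h\asymp n^{-1/2-\epsilon_1}$. The exponents $4\alpha-1$ and $4\alpha^2-1/2$ are positive, and $r\le s\le1/m$. For small $\epsilon_1>0$, all three bounds are therefore negative powers of $n$.

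Let $\alpha\le\alpha_*$, and take $h\asymp n^{-\nu}(\log n)^A$ with $\nu=\nu(\alpha)$.

- In (i), $\Theta\lesssim(\log n)^{-2A}$. For $\alpha\ge1/4$ this holds because $\nu\le1/2$. For $\alpha<1/4$ use $\Theta\le h^{4\alpha-3}/n$ and $(3-4\alpha)\nu\le1$. The last inequality is equivalent to $8\alpha^2-4\alpha+1\ge0$.
- In (ii), if $r^{2\alpha}\le n^{-\nu}$ then $r^{2\alpha}/h\lesssim(\log n)^{-A}$. Otherwise $\Xi\lesssim(\log n)^{-2A}$, because $\nu\,\big(\frac1{4\alpha}-2\alpha+2\big)=1$.
- In (iii), the bound is a negative power of $n$, because $\nu<4\alpha$.

There are $O(\log^2n)$ classes with $j\le J'$. For large $A$, the total measure is thus $O((\log n)^{-2})$ in both regimes. After enlarging $c$ by a constant, we can use the same $h$ and the same sets for all $n\in[2^i,2^{i+1})$. Their union over $i\ge i_0$ has measure at most $\delta/3$ if $i_0$ is large.

Let $\mathcal V$ be what remains of $\mathcal V_\eta$. For $v\in\mathcal V$ we have $\Delta\le h$, which proves the theorem. ∎

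For $\alpha>\alpha_*$ the proof gives more. If the responsible cell has level $j$, then
$$\Delta\le C_12^{-j/10}\sqrt{\ell/n}\quad(j\le J),\qquad\Delta\lesssim n^{-1/2-\epsilon_1}\quad(j>J). \tag{5.3}$$

### 5.2 Proof of Theorem 2.2

Since $\delta$ is arbitrary, it suffices to treat almost every $v\in\mathcal V$. Until the last paragraph we take $\alpha\le1/2$. Quadratic growth follows from Theorem 4.4 with $E=\mathbb S$, $s=1$, $c=0$ and $t\downarrow0$.

Let $E_j$ be the union of the cells $Q\in\mathcal D_j$ with $\mu(Q)>r^{8/3}$. This set is symmetric. By (3.3), its number of cells satisfies
$$Nr^2\lesssim r^{2\alpha-2/3},\qquad\text{where }2\alpha>2/3. \tag{5.4}$$
We distinguish whether $\theta^*$ lies in finitely or infinitely many $E_j$.

*Finitely many: case (a).* Let $Q_j$ be nested cells containing $\theta^*$. Then $\mu(Q_j)\lesssim r_j^{8/3}$, with a constant depending on $v$.

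Let $|\theta-\theta^*|\asymp r_k$ with $\theta\in Q_k^*$. The blocks of $S_v$ of level $j\le k$ have second derivatives $O(r_j^{2/3})$ on $Q_k^*$. The blocks of level $j>k$, and their second order Taylor polynomials at $\theta^*$, sum to $O(r_k^{8/3})$. By dominated convergence, $S_v$ has a second order expansion at $\theta^*$. Quadratic growth gives $H>0$.

Next write $f_\theta(\theta\cdot x)=w(\theta,\theta\cdot x)\sum_jD_j(\theta,x)$, where
$$D_j(\theta,x)=R_\theta(K_j-K_{j-1})G_v(\theta\cdot x).$$
Regard $D_j$ as a function of $\theta$ with values in $L^2(\lambda)$. By (3.2) and Leibniz's rule,
$$\|D_j\|_Q\lesssim\sqrt{b_Q}\qquad\text{for all }v\in B,\ Q\in\mathcal D_j. \tag{5.5}$$
So the first derivative of $D_j$ is $O(r_j^{1/3})$ on $Q_j^*$. Since $D_i\perp D_j$ for $|i-j|\ge2$, we also have $\|\sum_{j>k}D_j(\theta,\cdot)\|\lesssim r_k^{4/3}$ on $Q_k^*$. Hence $\dot f$ exists, and $\nabla_\theta f^J_{\theta^*}\to\dot f$ in $L^2$.

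Differentiating $S_v=\mathbb E[2Yf_\theta-f_\theta^2]$ at its maximum shows that the score is centred. By (F3), the functions $f^J_{\theta^*}$ are uniformly bounded, and they converge to $f_{\theta^*}(\theta^*\cdot x)$ in $L^2$. Therefore
$$\sqrt n\,\nabla\mathcal L_n(\theta^*)=2\xi_n+o_P(1).$$

It remains to bound the high frequencies. Fix $C_2$, let $|\theta-\theta^*|\le C_2/\sqrt n$, and choose $r_k\asymp n^{-1/2}$ so that all these $\theta$ lie in $Q_k^*$. By Lemma 3.2, the levels $J<j\le k$ change $\hat S-S_v$ between $\theta^*$ and $\theta$ by
$$\lessapprox n^{-1/2}\max_{r\le1/m}\Big[\frac{r^{1/3}}{\sqrt n}+\min\Big(r^{5/3},\frac{r^{-3/2}}n\Big)\Big]\le n^{-1}m^{-1/3}+n^{-1/2-10/19}.$$
The levels $j>k$ contribute $\lessapprox n^{-7/6}$. Both contributions are $o(1/n)$. Thus, uniformly for $|y|\le C_2/\sqrt n$,
$$\hat S(\theta)-\hat S(\theta^*)=2n^{-1/2}\xi_n\cdot y-y^\top Hy+o_P(1/n).$$
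By Theorem 2.1, $\hat\theta-\theta^*=O_P(n^{-1/2})$. Comparing $\hat\theta$ with the point $y=n^{-1/2}H^{-1}\xi_n$ gives both expansions.

*Infinitely many: case (b).* By Theorem 4.4 with $q=q_\alpha$,
$$\lambda\big(\mathcal B(E_j;r_j,r_j^{1-\epsilon_2},0)\big)\lesssim(j+1)^3r_j^{-\epsilon_2}(Nr_j^2)^{1/q_\alpha}.$$
By (5.4) this is summable for small $\epsilon_2>0$. By the Borel–Cantelli lemma, for almost every $v$ in the present case there are infinitely many $j$ such that
$$\Gamma_v(\theta)\ge\min\{\eta,\ r_j^{-\epsilon_2}\Delta_v(\theta)^2\}\qquad\text{whenever }\Delta_v(\theta)\le r_j .$$
Hence $\Gamma_v(\theta)/\Delta_v(\theta)^2\to\infty$ as $\Delta_v(\theta)\to0$.

Fix $\ell$ and $j_1$. If the responsible cell has level at most $j_1$, then (5.1) gives $\Gamma_v(\hat\theta)=O(\Delta/\sqrt n)$, and so $\Delta=o(n^{-1/2})$. Otherwise (5.3) gives $\sqrt n\,\Delta\le C_12^{-j_1/10}\sqrt\ell+o(1)$. Let $j_1\to\infty$, and then $\ell\to\infty$.

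*The case $\alpha>1/2$.* We may assume $\alpha<1$. By Lemma 4.2,
$$\lambda\{v\in\mathcal V_\eta:\theta^*\in Q\}\lesssim\operatorname{wd}(Q,0)^2 .$$
Cover $E_j$ as in (4.2), with $W=r_j^{1/12}$. By (5.4), the cells without a heavy ancestor contribute $\lesssim j^2Nr_j^2/W^2\lesssim j^2r_j^{1/6}$. A heavy cell of side $r$ has $r^2/W\lesssim r^{2\alpha}$, so $r\lesssim W$. By (3.3), the heavy cells contribute $\lesssim j\sum_{r\lesssim W}r^{2\alpha-1}\lesssim jW^{2\alpha-1}$. Both bounds are summable in $j$. So for almost every $v$, the maximizer lies in only finitely many $E_j$. ∎

## 6 Proofs

### 6.1 Proof of Lemma 3.1

Each $a_k$ is a polynomial of degree at most $k$. Bounded overlap, (F4) and (3.1) give
$$\sum_{Q\in\mathcal D_j}b_Q\lesssim r^{-d}\sum_{k\in I_j}\frac{\|\Pi_kG\|^2}{N_k}+r^2\lesssim r^{2\alpha}.$$
In the last step, $G=g\rho$ inherits the approximation rate in (Cond$_g$) because $\rho$ is smooth. In $\sum_{Q\in\mathcal D_j}\mu(Q)$, each cell of level $i\ge j$ is counted a bounded number of times. This proves (3.3).

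Let $w'$ be a smooth weight, and let $\|w'\|_*$ be its $C^{3p+5}$ norm. If $F,F'$ have coefficient vectors $\mathbf a(\theta),\mathbf a'(\theta)$, then $T_j(F,F';w')=\mathbf a^\top M\mathbf a'$. For $j\ge1$,
$$M_{kl}(\theta)=\big[\phi(rk)\phi(rl)-\phi(2rk)\phi(2rl)\big]\int e_ke_l\,w'(\theta,\cdot)\,d\omega ,$$
and for $j=0$ the second product is omitted. The matrix has size $2^{j+1}$. Its $\theta$-derivatives of order at most $p+2$ have operator norm $\lesssim\|w'\|_*$. By (3.2),
$$\|T_j(F,F';w')\|_Q\lesssim\|w'\|_*\,\|K_{j+1}F\|\,\|K_{j+1}F'\|. \tag{6.1}$$

Let $j\ge2$. A nonzero entry outside $I_j\times I_j$ has $|k-l|>2^{j-2}$. It is unchanged if we subtract from $w'(\theta,\cdot)$ a polynomial of degree $2^{j-2}$. By Jackson's theorem, this part of $M$ and its derivatives have norm $\lesssim r^{p+1}\|w'\|_*$. The trend changes only the coefficient $a_1$, and $1\notin I_j$. So the coefficient vector $\mathbf a$ of $G_v$ satisfies
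$$\|M\mathbf a\|_Q\lesssim\|w'\|_*\sqrt{b_Q},\qquad\|T_j(G_v,G_v;w')\|_Q\lesssim\|w'\|_*\,b_Q. \tag{6.2}$$
For $j\le1$ these bounds hold because $b_Q\asymp1$. ∎

### 6.2 Proof of Lemma 3.2

Let $\Psi$ be a polynomial in $x$ of degree at most $4m$, with values in a Hilbert space. By (F4), $\sup|\Psi|\lesssim m^{C}(\int|\Psi|^2d\lambda)^{1/2}$. Hence, for $k\ge2$,
$$\mathbb E|Y\Psi(X)|^k\lesssim k!\,(Cm^C)^{k-2}\Big(\int|\Psi|^2d\lambda\Big)^{k/2}.$$
We use Bernstein's inequality in Hilbert space (Pinelis, 1994): if independent centred vectors have $k$-th moments at most $k!\,\varsigma^2A^{k-2}/2$, their mean has norm $\lesssim\varsigma\sqrt{t/n}+At/n$ with probability at least $1-2e^{-t}$. For small $\gamma$ and $1\le t\lesssim\log n$ this gives
$$\big|(\mathbb P_n-\mathbb P)Y\Psi(X)\big|+\big|(\mathbb P_n-\mathbb P)\Psi(X)\big|\lesssim\Big(\frac tn\int|\Psi|^2d\lambda\Big)^{1/2} \tag{6.3}$$
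with probability at least $1-4e^{-t}$. For cells of level $j\le J'$ we take $t=\ell+pj$. A union bound over all of them costs $Ce^{-\ell}$.

Put $\zeta=\hat G-G_v$ and $\zeta_0=n^{-1}\sum_i\delta_{X_i}-\rho$. Apply (6.3) to the vector formed by an orthonormal basis of the polynomials of degree at most $4m$, and use (F4). For small $\gamma$ this yields
$$\|K_{J+1}\zeta\|+\|\hat w-w\|_*\lesssim n^{-2/5},\qquad\|\hat w-w+w^2R_\theta K_J\zeta_0\|_*\lesssim n^{-4/5}. \tag{6.4}$$

*The design.* Let $D_j$ be as in (5.5), put $D_j^+(\theta,x)=R_\theta(K_j+K_{j-1})G_v(\theta\cdot x)$, and let $U_j=D_jD_j^+\,w(\theta,\theta\cdot x)^2$. Then
$$T_j(G_v,G_v;w^2R_\theta K_J\zeta_0)(\theta)=(\mathbb P_n-\mathbb P)K_JU_j(\theta,\cdot).$$
By (F3), $D_j^+$ is uniformly bounded. It is a polynomial of degree $O(2^j)$ in $\theta$, so $|\partial^\iota_\theta D_j^+|\lesssim r^{-|\iota|}$. With (5.5) this gives $\int\|U_j(\cdot,x)\|_Q^2\,d\lambda\lesssim b_Q$. Since $K_J$ is a contraction in $L^2$, (6.2)–(6.4) imply
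$$\|T_j(G_v,G_v;\hat w-w)\|_Q\lesssim\sqrt{(\ell+j)b_Q/n}\qquad(j\le J'). \tag{6.5}$$
The same holds for $\tilde w$.

*Low frequencies.* For $j\le J$ let $E_Q=T_j(\hat G,\hat G;\hat w)-T_j(G_v,G_v;w)$, that is,
$$E_Q=T_j(G_v,G_v;\hat w-w)+2T_j(\zeta,G_v;w)+\big[2T_j(\zeta,G_v;\hat w-w)+T_j(\zeta,\zeta;\hat w)\big].$$
The first term is bounded by (6.5). The second equals $2(\mathbb P_n-\mathbb P)Y\Psi(X)$, where $\Psi(x)(\theta)=\sum_ke_k(\theta\cdot x)(M\mathbf a)_k(\theta)$. By (3.2) and (6.2), $\int\|\Psi\|_Q^2\,d\lambda\lesssim b_Q$, so (6.3) applies. The bracket is $O(n^{-4/5})$ by (6.1) and (6.4). This is $\lesssim\sqrt{b_Q/n}$, because $b_Q\ge m^{-p-1}$.

The terms linear in $\zeta$ and $\zeta_0$ sum to $\mathcal L_n$, whose $C^2$ norm is $\lessapprox m^2/\sqrt n$. The other terms have $C^1$ norm $\lesssim mn^{-4/5}$. This proves the assertions for $j\le J$.

*High frequencies.* Let $J<j\le J'$. Condition on the first half of the sample, on the event that $\|\tilde w\|_*\lesssim1$ and (6.5) holds for $\tilde w$. Put $\tilde T=T_j(G_v,G_v;\tilde w)$, so that $\|\tilde T\|_Q\lesssim b_Q$.

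Each group has size $n'\asymp n/\log n$, and $\mathbb E\langle\hat G_i-G_v,F\rangle^2\lesssim\|F\|^2/n'$ for every polynomial $F$. By (3.2), the first $2^{j+1}$ coefficients of $\hat G_i-G_v$, and their rescaled derivatives $r^{|\iota|}\partial^\iota$, have covariance matrices of operator norm $\lesssim1/n'$. The matrix $M$ and its derivatives have squared Hilbert–Schmidt norm $\lesssim2^j$. Independence of the groups and (6.2) give
$$\mathbb E\big\|T_j(\hat G_{2i-1},\hat G_{2i};\tilde w)-\tilde T\big\|_Q^2\lesssim\frac{b_Q}{n'}+\frac{2^j}{n'^2}.$$

So each of the $\Lambda$ estimates is, with probability at least $7/8$, within $x_Q=C(\sqrt{b_Q/n'}+2^{j/2}/n')$ of $\tilde T$. By Hoeffding's inequality, more than half of them are, except with probability $e^{-\Lambda/4}\le n^{-2p}$. There are $O(n^{2d})$ cells, so this holds for all cells with probability $1-O(n^{-2})$.

On this event the ball selected for $\hat T_Q$ has radius at most $2x_Q$ and contains one of the good estimates. Hence $\|\hat T_Q-\tilde T\|_Q\le3x_Q$. Note also that $x_Q\le Cb_Q+o(\tau_j)$.

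- If $\hat T_Q$ is discarded, the error is $\|\tilde T\|_Q\le\min(Cb_Q,\tau_j+3x_Q)$.
- If it is kept, then $\tau_j\le Cb_Q+o(\tau_j)$. So $\tau_j\lesssim b_Q$, and the error is at most $3x_Q$.

In both cases the error is $\lesssim\sqrt{b_Q\log n/n}+\min(b_Q,\tau_j)$. Adding (6.5) gives the claim. For $j>J'$ the block is estimated by zero, and Lemma 3.1 applies. ∎

### 6.3 Proof of Theorem 2.3

Multiplying $g$ and $v$ by a common constant does not change the maximizers. It therefore suffices to verify (Cond$_g$) up to a constant independent of $n$, and to treat all $v$ in a fixed small ball. Our functions have no component in $\mathcal H_1$, so
$$S_v(\theta)=\|R_\theta g\|^2_{L^2(\omega)}+\frac{(v\cdot\theta)^2}{p+2}.$$
The first term is additive over functions that involve disjoint sets of degrees.

Fix $\alpha'\in(\alpha,\alpha_*)$ with $\nu(\alpha')<\nu(\alpha)+\epsilon$. Let $s\asymp n^{-\nu(\alpha')}/\log n$ and $N\asymp s^{2\alpha'-1}$ be powers of two. Use the chart $y\mapsto(y,\sqrt{1-|y|^2})$, $|y|<1/2$, and extend functions of $y$ to $\mathbb S$ evenly and by zero. Let $\theta_i$ correspond to $y_i=(is,0,\dots,0)$ for $-N\le i<N$, and put $E=\{\pm\theta_i\}$.

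*Step 1: a row of cusps.* Take $\vartheta\in C_c^\infty((-1,1)^d)$ with $\sum_{z\in\mathbb Z^d}\vartheta(y-z)^2=1$, and fix a small dyadic $\bar r$. For each dyadic $r\le\bar r$, take the bumps
$$\varphi(y)=\sqrt r\,\vartheta(y/r-z),\qquad z\in\mathbb Z^d,\quad\min_i|rz-y_i|_\infty\le r .$$
Their number is $\lesssim\min(N,1+Ns/r)\lesssim r^{2\alpha'-1}$. The sum of their squares is at most $r$, equals $r$ on $E$, and vanishes outside the $Cr$-neighbourhood of $E$. So the sum $\Phi$ of all the squares, over all scales, satisfies
$$\Phi=2\bar r\ \text{ on }E,\qquad\Phi(\theta)\le2\bar r-c_0\operatorname{dist}(\theta,E)\ \text{ on }\mathbb S, \tag{6.6}$$
with a constant $c_0>0$.

Add one more bump of scale $Ns$, namely $\varphi_0(y)=\sqrt{c_1Ns}\,\vartheta_0(y/(Ns))$. Here $\vartheta_0\in C_c^\infty(\mathbb R^d)$ satisfies $\vartheta_0^2=2-|y|^2$ on the unit ball. Choose $c_1>0$ so small that $\varphi_0^2$ is $c_0/4$-Lipschitz.

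*Step 2: a function with this criterion.* Let $\psi_k$ be $(1-u^2)^pe_k(u)$, normalized in $L^2(\omega)$. By (F2), the measures $e_k^2\,d\omega$ have densities $\lesssim(1-u^2)^{-1/2}$. So the normalizing constants are of order one, and the $\psi_k$ are uniformly bounded. By the three-term recurrence, $\psi_k=\sum_l\gamma_{kl}e_l$, where $|l-k|\le2p$ and $l\equiv k\pmod2$.

Fix a small $\epsilon_3>0$ and a large $C_3$. Give each bump $\varphi$ of scale $r$ its own degree $k\in10p\mathbb Z$ in $[C_3r^{-1-\epsilon_3},2C_3r^{-1-\epsilon_3})$. There are enough degrees, because each scale has $O(1/r)$ bumps. Put
$$g_\varphi(x)=A_k\int\varphi(\theta)\,\psi_k(\theta\cdot x)\,d\sigma(\theta),\qquad A_k^{-2}=\sum_l\gamma_{kl}^2/N_l^2 .$$
By (F1), the $l$-th coefficient of $g_\varphi$ is $A_k\gamma_{kl}\,\pi_l\varphi/N_l$. So $\|R_\theta g_\varphi\|^2_{L^2(\omega)}$ is a convex combination of the functions $(\pi_l\varphi)^2$.

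Since $\varphi$ and $l$ are even, $\pi_l\varphi$ is the projection of $\varphi$ onto all polynomials of degree at most $l$. By Sobolev's embedding, $\|\varphi-\pi_l\varphi\|_{C^2}\lesssim r^{-p-2}(kr)^{-a}$ for every fixed $a$. Taking $a$ large, we find that $\sum_\varphi\|R_\theta g_\varphi\|^2_{L^2(\omega)}$ is within $O(1/C_3)$ of $\Phi+\varphi_0^2$ in $C^2$.

We have $\|g_\varphi\|_\infty\lesssim(kr)^d\sqrt r$. For small $\epsilon_3$, the bumps of scale $r$ therefore satisfy
$$\sum_\varphi\|g_\varphi\|_\infty^2\lesssim r^{2\alpha'-2d\epsilon_3}\le r^{2\alpha(1+\epsilon_3)}.$$
Apply Hoeffding's inequality on a net of $B$ of cardinality polynomial in $1/r$, and use Markov's inequality for polynomials. This gives signs with $\|\sum\pm g_\varphi\|_\infty\lesssim r^\alpha\sqrt{\log(1/r)}$ at each scale. The $g_\varphi$ are orthogonal, so $g^\circ=\sum_\varphi\pm g_\varphi$ satisfies (Cond$_g$) up to a constant.

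The criterion of $g^\circ+v\cdot x$ is $\Phi+\Omega_v$. Here $\Omega_v-\varphi_0^2$ is as small as we like in $C^2$, if $C_3$ is large and $|v|$ is below a small constant. Thus $\Omega_v$ is $c_0/2$-Lipschitz. On the segment containing the $y_i$, it has second derivative $\asymp-1/(Ns)$ and attains its maximum in the middle half. If $i(v)$ maximizes $\Omega_v(\theta_i)$, then
$$(|i-i(v)|-1)_+^2\,\frac sN\lesssim\Omega_v(\theta_{i(v)})-\Omega_v(\theta_i)\lesssim(|i-i(v)|+1)^2\,\frac sN. \tag{6.7}$$

*Step 3: hidden ridges.* Put $c=C_4s/N$ with $C_4$ large, $k_0=s^{-1/(2\alpha')}$, and
$$\mathcal K=\{k\in[k_0,2k_0):k\equiv5p\ (\mathrm{mod}\ 10p)\}.$$
Let $I$ contain one index from each pair $\{2i,2i+1\}$, chosen independently and uniformly. With independent random signs $\varsigma_{ik}$, set
$$g=g^\circ+u,\qquad u(x)=\sqrt{c/|\mathcal K|}\ \sum_{i\in I}\sum_{k\in\mathcal K}\varsigma_{ik}\,\psi_k(\theta_i\cdot x).$$
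The functions $u$ and $g^\circ$ involve disjoint sets of degrees. With probability $1-o(1)$,
$$\|u\|_\infty\lesssim\sqrt{Nc\log n}=o(k_0^{-\alpha}),$$
and then $g$ satisfies (Cond$_g$) up to a constant.

By (F2), $|P_l(\theta\cdot\theta_i)|\lesssim(k_0\operatorname{dist}(\theta,\pm\theta_i))^{-p/2}$ for $l\asymp k_0$. Let $i$ index a point of $E$ nearest to $\theta$. The sum of these bounds over all other indices is $\lesssim(k_0s)^{-p/2}=o(1)$. Since $|P_l|\le P_l(1)=1$, (F1) gives
$$\|R_\theta u\|^2_{L^2(\omega)}\le c\,\big(1\{i\in I\}+o(1)\big)$$
for all signs, with equality at $\theta=\theta_i$.

Let $\theta$ maximize $S_v$. By (6.6),
$$S_v(\theta)\le2\bar r+\Omega_v(\theta_i)-\tfrac{c_0}2\operatorname{dist}(\theta,E)+c\,\big(1\{i\in I\}+o(1)\big).$$
Now evaluate $S_v$ at the member of $I$ in the pair that contains $i(v)$. By (6.7), for large $C_4$,
$$S_v(\theta)\ge2\bar r+\Omega_v(\theta_{i(v)})+c/2 .$$
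Together with (6.7), these two bounds show that
$$i\in I,\qquad\operatorname{dist}(\theta,E)\lesssim c=o(s),\qquad|i-i(v)|\le C_5 .$$
Call the pairs that meet $[i(v)-C_5,i(v)+C_5]$ the window of $v$. If we reverse the choice of $I$ in every pair of the window, the old and new maximizers are at distance at least $s/2$, whatever the signs.

*Step 4: the window cannot be seen.* We use Ingster's mixture argument (see Ingster and Suslina, 2003). Rescale so that all regression functions are bounded by $L/6$, and let $Y$ take the values $\pm L/3$. Then (Cond$_\varepsilon$) holds.

Fix $v$, the set $I$ and the signs outside the window. Let $u_\varsigma$ be the part of $u$ in the window, and let $g_0$ be the regression function without it. Discarding prior probability $o(1)$, we may assume that $u_\varsigma$ and $u-u_\varsigma$ both obey the supremum bound of Step 3.

Compare the mixture over the signs $\varsigma$ in the window with the law of the sample under $g_0$. With $\varsigma'$ an independent copy,
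$$1+\chi^2=\mathbb E\Big(1+\int\frac{u_\varsigma u_{\varsigma'}}{L^2/9-g_0^2}\,d\lambda\Big)^n\le(1+o(1))\,\mathbb E\exp(n\,\varsigma^\top\mathbf A\varsigma'),$$
where the last expectation is over unrestricted signs and $\mathbf A$ is the matrix of the bilinear form.

The window has $O(1)$ indices, and for each of them the functions $\psi_k(\theta_i\,\cdot)$, $k\in\mathcal K$, are orthonormal. So $\mathbf A$ has size $O(k_0)$ and operator norm $O(c/k_0)$. The last expectation is therefore at most
$$\mathbb E\exp\big(n^2|\mathbf A\varsigma'|^2/2\big)\le\exp(Cn^2c^2/k_0).$$
Moreover,
$$n^2c^2/k_0\asymp n^2s^{4-4\alpha'+1/(2\alpha')}=n^2s^{2/\nu(\alpha')}\to0 .$$

The set $I$ and its reversal in the window have the same $g_0$. Their mixtures are therefore at total variation distance $o(1)$. By Step 3, every estimator has $\Delta_v(\tilde\theta)\ge s/4$ with prior-averaged probability at least $1/2-o(1)$, uniformly for $v$ in a fixed ball.

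The prior on $g$ does not depend on $v$. Integrate over $v$, and choose a $g$ that satisfies (Cond$_g$) and attains the average up to $o(1)$. Since $s/4\ge n^{-\nu(\alpha)-\epsilon}$ for large $n$, the theorem follows. ∎
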